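# When Do Orthogonal Weights Tame Batch Normalization? Conditioning and Gradient Growth for Rectangular Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization protects the representations of a deep random network from collapse, but at infinite width it makes gradients grow exponentially with depth. Meterez et al. showed that a linear network with random orthogonal weights escapes this growth when the batch matrix is square and invertible. Their analysis leaves open the case in which the batch size $n$ is smaller than the width $d$.

We settle this case for large $d$ and $(\log d)^{16}\le n<d$. Deep representations have a condition number bounded by an absolute constant, whatever the full-rank input. Gradients nevertheless explode, with a per-layer exponent of exact order $1/n-1/d$. The exponent is asymptotic to $1/(2n)$ when $n/d\to0$, and to $(d-n+1)/d^2$ when $n/d\to1$.

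One missing sample therefore destroys the depth-independent gradient bound of the square case, and so does the usual subtraction of the batch mean. The results hold at finite width and unbounded depth. They assume nothing about the mixing or the conditioning of the hidden layers.

## 1. Introduction

Batch normalization [1] has two opposing effects on a deep network at initialization. In the forward pass it keeps the samples of a batch apart. In the backward pass it amplifies perturbations. Whether the first effect can be had without the second is a basic question about the limits of depth.

For independent weights, both effects have been studied in detail. Yang et al. [2] showed that gradients explode at infinite width and fixed batch size, even with linear activations. Daneshmand et al. [3] obtained a lower bound of order $\sqrt d$ on the depth-averaged rank of linear residual networks. Later work bounds the distance of the Gram matrix from its mean-field value, assuming either that all hidden layers are well conditioned [4] or that they form a geometrically ergodic chain [5]. Those bounds are informative when the width is at least quadratic in the batch size.

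Orthogonal weights, long used to stabilize unnormalized networks [6], change this picture. Meterez et al. [7] proved that for a linear network with Haar orthogonal weights and a square invertible batch, the representations approach an orthogonal matrix and the expected logarithm of the gradient norm is bounded independently of depth. They also observed gradient growth in experiments with degenerate batches. Their argument rests on the fact that normalizing rows improves the isometry of a square matrix. This monotonicity fails for rectangular matrices: one layer generally spoils a batch of $n<d$ orthonormal samples.

This paper asks: *what do orthogonal weights achieve when the batch is smaller than the width?* The known results sit at the two extremes, $n=d$ and $d=\infty$. They are compatible with a transition at some intermediate ratio $n/d$, and with a collapse of the representations when $n$ is much larger than $\sqrt d$.

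We show that neither occurs. The representations stay well conditioned at every ratio, and gradients explode at every ratio below one. We determine the exponent up to absolute constants throughout, and asymptotically at both ends. To our knowledge, these are the first finite-width bounds on this exponent for rectangular batches.

Section 2 describes the model, and Section 3 states the main theorem. Section 4 gives the conditioning results on which it depends. Sections 5 and 6 discuss implications and limitations. Appendix A contains the complete proofs.

## 2. Batch-Normalized Orthogonal Networks

### 2.1 Representations and Gram matrices

We use the model of [7]. The map $\mathrm{BN}$ divides each row of a matrix by its Euclidean norm. An input batch $H_0\in\mathbb R^{d\times n}$ evolves by

$$H_\ell=\mathrm{BN}(W_\ell H_{\ell-1}).\tag{1}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. By scale invariance we may take $\|H_0\|^2=d$, as holds at every later layer. Put

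$$m=d-n,\qquad \rho=\frac nd,\qquad \theta=\rho(1-\rho),\qquad \omega=\frac1n-\frac1d .$$

For a state $H$, define

$$G=H^\top H,\qquad \Gamma=\rho G,\qquad M=HH^\top,\qquad A=M-I .$$

The eigenvalues of $\Gamma$ have mean one, and $A$ is traceless.

### 2.2 One layer as a random pinching

Let $w_1,\dots,w_d$ be the rows of the next orthogonal weight matrix $W$. For symmetric $B$, set

$$\mathcal P(B)=\sum_{i=1}^d (w_i^\top Bw_i)\,w_iw_i^\top .$$

This keeps the diagonal of $B$ in the basis $(w_i)$. With primes marking the next layer, (1) becomes

$$H'=WQ^{-1/2}H,\qquad Q=\mathcal P(M)=I+\Delta,\qquad \Delta=\mathcal P(A).\tag{2}$$

The leading factor $W$ changes none of the norms we study, so we omit it in one-layer computations.

## 3. Gradient Growth for Rectangular Batches

### 3.1 Jacobians and growth exponents

Let $J_L$ be the derivative of $H_0\mapsto H_L$, and define

$$\lambda^-=\liminf_{L\to\infty}\frac{\mathbb E\log\|J_L\|_{\rm op}}L,\qquad
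\lambda^+=\limsup_{L\to\infty}\frac{\mathbb E\log\|J_L\|_{\rm op}}L .$$

If $H_0$ has rank $n$, the map $\dot W\mapsto W_1^\top\dot WH_0$ is onto $\mathbb R^{d\times n}$. The Jacobian with respect to the first weight matrix then has the same exponents.

### 3.2 Statement of the conditions

**Condition 1 (Orthogonal weights).** The matrices $W_\ell$ are independent and Haar distributed on $O(d)$.

**Condition 2 (Linearly independent samples).** The input $H_0$ has rank $n$.

No bound on the condition number of $H_0$ is imposed.

**Condition 3 (Rectangular batch).** $(\log d)^{16}\le n\le d-1$.

The lower bound on $n$ lets us expand all $d$ normalization factors at once. We have not optimized its exponent.

### 3.3 Main theorem

**Theorem 1 (Gradient growth).** There are absolute constants $c,C,d_0>0$ such that, under Conditions 1–3 and for $d\ge d_0$,

$$c\Big(\frac1n-\frac1d\Big)\le\lambda^-\le\lambda^+\le C\Big(\frac1n-\frac1d\Big).$$

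Along any sequence of such networks and inputs with $d\to\infty$,

$$\lambda^\pm=\frac{1+o(1)}{2n}\quad\text{if } \frac nd\to0,\qquad\qquad
\lambda^\pm=(1+o(1))\,\frac{d-n+1}{d^2}\quad\text{if } \frac nd\to1 .$$

**Remark (Mean subtraction).** Suppose that each row of a batch of size $B$ is centered before it is normalized. In an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^B$, the rows then obey (1) with $n=B-1$. All our results apply with this value of $n$.

### 3.4 Proof overview

We first show that deep layers are well conditioned with high probability. We then follow a perturbation through two quantities: the change $N$ in $M$, and the rotation $T$ of the column space of $H$. The first-order change of $\|T\|^2$ across a layer has mean exactly zero. At second order the terms of indefinite sign cancel, and a positive quadratic form in $N$ remains. A weighted sum of $\|T\|^2$ and $\|N\|^2$ then gives both bounds.

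## 4. Structural Mechanism: Conditioning at Every Aspect Ratio

### 4.1 Contraction of the inverse Gram matrix

The inverse Gram matrix is updated by a Schur complement of $Q$. A Schur complement is a minimum of linear functions, and the expectation of each of them can be computed. This replaces the monotonicity available in the square case.

**Proposition 1 (No collapse).** Assume Conditions 1 and 2.

(i) For all $1\le n\le d$ and $\ell\ge0$,
$$\mathbb E\,G_\ell^{-1}\preceq I+\Big(\frac d{d+2}\Big)^\ell\big(G_0^{-1}-I\big).$$

(ii) Under Condition 3, every state satisfies $\mathbb E\,\Gamma'^{-1}\preceq\alpha\Gamma^{-1}+\beta I$. The numbers $\alpha,\beta$ depend only on $(n,d)$, and as $d\to\infty$,
$$\alpha=1-\frac{2(1-\theta)+o(1)}n,\qquad \beta=\frac{2+o(1)}n .$$

Since $\theta\le1/4$, part (ii) gives $\mathbb E\,\Gamma_\ell^{-1}\preceq(4/3+o(1))I$ at large depth.

### 4.2 Control of the spectral edges

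**Theorem 2 (Bounded condition number).** There is an absolute constant $K$ such that, under Conditions 1–3 and for large $d$,

$$\mathbb P\big(K^{-1}I\preceq\Gamma_\ell\preceq KI\big)\ge1-d^{-30}
\qquad\text{for all }\ \ell\ge 3d^3+n\log\frac{\operatorname{tr}\Gamma_0^{-1}}n .$$

Along sequences with $\theta\to0$, the same holds for every fixed $K>1$.

*Proof sketch.* Proposition 1 and a global drift inequality for $\operatorname{tr}\Gamma^2$ bring the chain to a region where $\Delta$ is small. There we control each edge with a truncated resolvent, in the spirit of the barrier potentials of Batson, Spielman and Srivastava [8]. We raise the degree of the truncation one step at a time. Appendix A.3 gives the details.

## 5. Implications for Network Design

**Usable depth.** Asymptotically in depth, the gradient gains a constant factor every $\Theta(nd/(d-n))$ layers. For $n\ll d$, the exponent $1/(2n)$ agrees with the mean-field factor $(B-2)/(B-3)$ for the squared norm found in [2]. In that regime orthogonal weights bring no first-order gain. As $n$ approaches $d$, the depth scale rises to order $d^2$.

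**Centering.** With mean subtraction and batch size equal to the width, we have $n=d-1$. The exponent is then $(2+o(1))/d^2$, which is positive but hard to detect at moderate depth. A batch of size $d+1$ restores the square case.

**Conditioning and gradients.** When $n/d\to1$ with $n<d$, the Gram matrix is nearly the identity, yet the exponent is positive. Near-isometry of the representations therefore does not imply bounded gradients.

## 6. Discussion and Limitations

The results concern linear activations at initialization and, as in [7], the expected logarithm of the gradient. Batches smaller than $(\log d)^{16}$ are covered only by Proposition 1(i). When $n/d$ tends to a limit strictly between zero and one, we determine the order of the exponent but not its leading constant. The burn-in depth in Theorem 2 is chosen for convenience.

## Appendix A. Technical Proofs

**Notation.** Asymptotics refer to $d\to\infty$ under Condition 3, uniformly over the states and perturbations considered. One-layer expectations are conditional on the past. Let $\tau=\operatorname{tr}/n$, let $\gamma_a$ be the eigenvalues of $\Gamma$, and set

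$$p=\tau\Gamma^2,\qquad b=\tau\Gamma^{-1},\qquad \sigma^2=\frac{\|A\|^2}{d^2}=\frac{p-\rho}n\ge\omega,\qquad \nu=\rho(p-\rho)\le\theta+p-1 .$$

By Haar invariance we may choose bases in which $H=\binom{G^{1/2}}0$ and $G$ is diagonal. Block indices $1$ and $2$ refer to the range and kernel of $M$, with projections $P_1,P_2$. Thus $A_{11}=G-I$ and $A_{22}=-I$. Almost surely $0\prec Q\preceq dI$, so every layer has rank $n$.

### A.1 Moments of the random pinching

**Lemma 1.** Let $A,N$ be symmetric and traceless, $B$ symmetric, and $Z$ arbitrary, all of size $d\times d$. Let $\Lambda=C_0\log d$ for a large absolute constant $C_0$.

(a) $\mathbb E\,\mathcal P(B)=\dfrac{2B+(\operatorname{tr}B)I}{d+2}$ and $\mathbb E(w_1^\top Aw_1)^2\le\dfrac{2\|A\|^2}{d^2}$. With probability at least $1-d^{-100}$, $\|\mathcal P(A)\|_{\rm op}\le\Lambda\|A\|/d$.

(b) For vector-valued $f$, the total variance of $\sum_if(w_i)$ is at most $2d\,\mathbb E|f(w_1)|^2$.

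(c) $\operatorname{Var}\langle B,\mathcal P(A)\rangle\le24\|A\|^2\|B\|^2/d^3$.

(d) Up to an error of operator norm $O(\|Z\|_{\rm op}\|A\|\|N\|/d^3)$,
$$\mathbb E\big[\mathcal P(A)Z\mathcal P(N)\big]=\frac4{d^2}AZN+\frac{\operatorname{tr}Z}{d^3}\big(2\langle A,N\rangle I+4NA\big).$$

*Proof.* (a) The first two claims follow from the fourth moments of the uniform law on the sphere. Write a standard Gaussian vector as $|g|w_1$. Hypercontractivity then gives $\|w_1^\top Aw_1\|_{L^q}\le\sqrt2\,q\|A\|/d$ for $q\ge2$. Take $q$ of order $\log d$ and use a union bound.

(b) Given $w_1$, the vector $w_2$ is uniform on its equator. By the Funk–Hecke formula [9], averaging over the equator multiplies harmonics of degree $j$ by a number $\pi_j$. It vanishes for odd $j$, and
$$\pi_{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{d+2i-3}.$$
If $f_j$ is the component of $f$ of degree $j$, the variance is therefore
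$$d\sum_{j\ge1}\big(1+(d-1)\pi_j\big)\,\mathbb E|f_j(w_1)|^2 .$$
The factor in parentheses is $0$ for $j=2$, is $(d+4)/(d+1)$ for $j=4$, and never exceeds $2$.

(c) We use the Fischer product $[f,g]=f(\partial)g$ on forms of equal degree. For harmonic quartics it is $d(d+2)(d+4)(d+6)$ times the spherical inner product [9]. Hence quartic forms $f,g$ with harmonic parts $f_4,g_4$ satisfy
$$\operatorname{Cov}\Big(\sum_if(w_i),\sum_ig(w_i)\Big)=\frac{[f_4,g_4]}{(d+1)(d+2)(d+6)}.\tag{3}$$

Write $f=f_4+|x|^2h$. Multiplication by $|x|^2$ is adjoint to the Laplacian $\nabla^2$, so the two summands are orthogonal. Moreover
$$2d\,[h,h]\le[\,|x|^2h,|x|^2h\,]=[h,\nabla^2f].$$
It follows that $[f-f_4,f-f_4]\le[\nabla^2f,\nabla^2f]/(2d)$.

Take $f=(x^\top Ax)(x^\top Bx)$ and $g=(x^\top Nx)(x^\top\tilde Bx)$, with $B,\tilde B$ traceless. Then $\nabla^2f=8x^\top ABx$. Counting the 24 pairings gives
$$[f,g]=4\langle A,N\rangle\langle B,\tilde B\rangle+4\langle A,\tilde B\rangle\langle N,B\rangle+16\operatorname{tr}(ANB\tilde B).\tag{4}$$
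Now (c) follows from $[f_4,f_4]\le[f,f]$. The trace of $B$ is irrelevant, because $\operatorname{tr}\mathcal P(A)=0$.

(d) Suppose $\|B\|_*,\|\tilde B\|_*\le1$. Removing their traces changes the right side of (4) by $O(\|A\|\|N\|/d)$. Passing to harmonic parts changes it by the same order. By (3), the covariance of $\langle B,\mathcal P(A)\rangle$ and $\langle\tilde B,\mathcal P(N)\rangle$ is thus $d^{-3}$ times the right side of (4), plus $O(\|A\|\|N\|/d^4)$.

Let $Z=\sum_jz_ju_jv_j^\top$ be a singular value decomposition, and let $x,y$ be unit vectors. Apply the last formula to the symmetric parts $B_j,\tilde B_j$ of $xu_j^\top$ and $v_jy^\top$. We have
$$\sum_jz_jB_j\tilde B_j=\tfrac14\big((\operatorname{tr}Z)xy^\top+xy^\top Z+Zxy^\top+\langle x,y\rangle Z\big),$$
$$\sum_jz_j\langle A,\tilde B_j\rangle\langle N,B_j\rangle=x^\top NZAy .$$
The terms containing $\operatorname{tr}Z$ give the second term of (d), and the others fit in the error. The product of the means gives the first term. ∎

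Below, $\eta=\Lambda\sigma$ and $\mathcal E=\{\|\Delta\|_{\rm op}\le\eta\}$. The polynomial terms in our expansions are at most $d^{10}$ times their natural scale. Restricting their expectations to $\mathcal E$ therefore has a negligible effect, and we do so without comment.

### A.2 Proof of Proposition 1

**Step I: A linear majorant.** By (2),
$$\Gamma'^{\pm1}=\Gamma^{\pm1/2}(I+R_\pm)\Gamma^{\pm1/2},\qquad
I+R_+=(Q^{-1})_{11},\qquad I+R_-=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}.\tag{5}$$
For every $d\times n$ matrix $Z$ with upper block $I$, completing the square gives
$$I+R_-\preceq Z^\top QZ.\tag{6}$$
Equality holds when the lower block is $-Q_{22}^{-1}Q_{21}$. Take the lower block to be zero. Lemma 1(a) gives $\mathbb E\,Q_{11}=(dI+2G)/(d+2)$, so
$$\mathbb E\,G'^{-1}\preceq\frac{d\,G^{-1}+2I}{d+2}.$$
Iterating proves (i).

**Step II: Local expansion.** Suppose $p\le100$, so that $\sigma\le10/\sqrt n$ and $\gamma_a\le10\sqrt n$. On $\mathcal E$, in operator norm,
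$$R_+=-\Delta_{11}+(\Delta^2)_{11}+O(\eta^3),\qquad R_-=\Delta_{11}-\Delta_{12}\Delta_{21}+O(\eta^3).$$
Use Lemma 1(a), and Lemma 1(d) with $Z=I$ and $Z=P_2$. Up to errors $O((1+\gamma_a)\Lambda^3n^{-3/2})$,
$$\mathbb E[(R_+)_{aa};\mathcal E]=\frac2n(p-\gamma_a),\qquad
\mathbb E[(R_-)_{aa};\mathcal E]=\frac2n\big(\gamma_a-\rho-(1-\rho)(p-\rho)\big).\tag{7}$$
Since $0\preceq I+R_-\preceq dI$, the second formula also holds without the restriction to $\mathcal E$.

**Step III: The tangent majorant.** Let $Z=Z(W)$ give equality in (6) for the state $\Gamma=I$. The map
$$\Gamma\mapsto\mathbb E\big[Z^\top\mathcal P(\rho^{-1}\Gamma\oplus0)Z\big]$$
is linear and positive. It is finite at $I$, hence everywhere. It also commutes with conjugation by $O(n)$, so it has the form $\alpha\,\tau(\Gamma)I+\beta\Gamma$. Therefore
$$\mathbb E(I+R_-)\preceq\alpha I+\beta\Gamma$$
at every state, with equality at $\Gamma=I$.

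At $\Gamma=I$, formula (7) gives $\alpha+\beta=1+(2\theta+o(1))/n$. At $\Gamma=\operatorname{diag}(\frac32,\frac12,1,\dots,1)$, the first two diagonal entries give
$$\alpha+\beta\pm\frac\beta2\ge1+\frac{2\theta\pm1+o(1)}n .$$
Thus $\beta=(2+o(1))/n$, and (ii) follows from (5). ∎

### A.3 Proof of Theorem 2

**Step I: A global drift inequality.** We claim that at every state
$$\mathbb E\,p'\le p-\frac2{9n}\,\frac{(p-1)^2}{b-1}+\frac4n(\theta+p-1),\tag{8}$$
with $0/0$ read as $0$.

Put $x_a=\gamma_a/n$, so that $\sum_ax_a=1$. As for Gaussian weights [2, 4], $\mathbb E\,\Gamma'=n\operatorname{diag}(x_as_a)$, where for standard Gaussian $g$
$$s_a=\mathbb E\frac{g_a^2}{\sum_cx_cg_c^2}=\int_0^\infty\frac{\prod_c(1+2yx_c)^{-1/2}}{1+2yx_a}\,dy,\qquad\sum_ax_as_a=1 .$$
If $x_a>x_c$, this representation gives $x_as_a\ge x_cs_c$ and
$$s_c-s_a\ge(x_a-x_c)\int_0^\infty2ye^{-3y}\,dy=\tfrac29(x_a-x_c).$$
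Taking covariances under the probability weights $x_a$, we get
$$\sum_ax_a^2(s_a^2-1)=\operatorname{Cov}(s,\,x+xs)\le-\tfrac29\operatorname{Var}(x).$$
Under the same weights, $\operatorname{Var}(1/\gamma)=b-1$ and $\operatorname{Cov}(\gamma,1/\gamma)=1-p$. Hence $n^2\operatorname{Var}(x)\ge(p-1)^2/(b-1)$. This bounds $\tau((\mathbb E\Gamma')^2)$ by the first two terms of (8).

Let $u_i$ be the unit vector along $H^\top w_i$. Then $G'-G=-\sum_i(w_i^\top Aw_i)u_iu_i^\top$. Lemma 1(a,b) gives
$$\mathbb E\|\Gamma'-\mathbb E\Gamma'\|^2\le4\rho^2d\sigma^2=4\nu,$$
which proves (8).

**Step II: Trace polynomials.** Let $k=\lceil\log^2d\rceil$ and $X=\Gamma^{\pm1}$. Let $f=\sum_{i=1}^kc_ix^i$ be nonzero, with $0\le c_i\le1$. Put
$$U=\tau f(X),\qquad \zeta=(U'/U-1)\mathbf 1_{\mathcal E}.$$
Suppose $p\le100$. On $\mathcal E$, formula (5) and Hölder's inequality for Schatten norms give, for $i\le k$,
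$$\operatorname{tr}X'^i=\operatorname{tr}X^i+i\operatorname{tr}(X^iR_\pm)+\frac i2\sum_{l=1}^{i-1}\operatorname{tr}(X^l\Delta_{11}X^{i-l}\Delta_{11})+O(i^3\eta^3\operatorname{tr}X^i).\tag{9}$$
The part of $\zeta$ linear in $\Delta$ has variance $O(k^2\sigma^2/d)$ by Lemma 1(c). The rest is $O(k^2\eta^2)$. Consequently
$$|\zeta|\le\frac{C\log^3d}{\sqrt n},\qquad\operatorname{Var}\zeta\le\frac{C\log^{12}d}{n^2}.\tag{10}$$

Let $\mathcal S_1=\{b\le4,\ p\le100\}$.

**Lemma 2 (Trapping).** Fix constants $a,u,\delta>0$. Suppose $\mathcal S\subset\mathcal S_1$, and $\mathbb E\zeta\le-a/n$ at every state of $\mathcal S$ with $U\ge u$. For large $d$, the following holds outside an event of probability $d^{-90}$. For every $\ell\le3d^3$ such that $H_0,\dots,H_{\ell-1}\in\mathcal S$, we have $U_\ell\le(1+\delta)u$, provided that $U_0\le u$ or $\ell\ge d^2$.

*Proof.* By (10), $k|\zeta|=o(1)$ and $k\operatorname{Var}\zeta=o(1/n)$. If $U\ge u$, then
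$$\mathbb Ee^{k\zeta}\le\exp(k\,\mathbb E\zeta+k^2\operatorname{Var}\zeta)\le1-1/n .$$
If $U<u$, then $U'^k\le2u^k$ on $\mathcal E$. Kill the chain when $\mathcal E$ fails or when a step starts outside $\mathcal S$. Iteration gives
$$\mathbb E[U_\ell^k;\text{alive}]\le(1-1/n)^\ell U_0^k+2nu^k .$$
On $\mathcal S_1$ we have $U_0\le k(4n)^k$, so under either proviso the right side is at most $(2n+1)u^k$. Markov's inequality and a union bound finish the proof, because $(1+\delta)^{-k}$ decays faster than any power of $d$. ∎

Since $\mathbb E\zeta\le\mathbb EU'/U-1+d^{-100}$, the hypothesis can be checked for $U=b$ by Proposition 1(ii), and for $U=p$ by (8).

**Step III: Entering and staying in $\mathcal S_1$.** Start from any state with $b\le d^{40}$. By Proposition 1(ii), $\mathbb Eb_\ell\le3/2$ for $\ell\ge d^2$. Let $\bar x$ be the average of $\mathbb E(p_\ell-1)$ over $d^2\le\ell<2d^2$. Sum (8) over these layers, and use $p\le n$ and Cauchy–Schwarz. This gives $\frac49\bar x^2\le4\bar x+2$, so $\bar x\le10$. By Markov's inequality, the chain visits
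$$\mathcal S_0=\{b\le3,\ p\le41\}$$
within $2d^2$ layers with probability at least $1/2$.

Now fix $\ell$ as in the theorem. From layer $\ell-3d^3$ on, we have $\mathbb Eb\le3$. Split $[\ell-3d^3,\ell-d^3]$ into $d$ blocks of length $2d^2$. The chain visits $\mathcal S_0$ in this interval except with probability $2^{-d}+3d^{-39}$. Restart the clock at the first such visit. It suffices to control all times in $[d^3,3d^3]$.

On $\mathcal S_1$, the hypothesis of Lemma 2 holds for $(U,u)=(b,3)$ and for $(U,u)=(p,60)$. Taking $\delta=1/3$ shows that the chain stays in $\mathcal S_1$ until time $3d^3$.

If $\theta\to0$, fix $\delta\in(0,1)$. Lemma 2 with $(U,u)=(b,1+\delta)$ gives $b\le1+3\delta$ from time $d^2$ on. By (8), it then applies with $(U,u)=(p,1+60\delta)$. Hence $p-1$ and $\nu$ are $O(\delta)$ from time $2d^2$ on.

**Step IV: The edges.** For a constant $x_1>1$, let
$$f_j(x)=\sum_{i=1}^j(x/x_1)^i,\qquad\Phi_j=\tau f_j(X),\qquad\Phi_0=0 .$$
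Insert (7) into (9), and use $\operatorname{Var}\Delta_{ac}\le24\sigma^2/d$ from Lemma 1(c). For $U=\Phi_j$ and $j\le k$, this yields
$$\frac n2\,\Phi_j\,\mathbb E\zeta\le\tau\big[(h_\pm(X)+12\nu\Phi_{j-1})\,Xf_j'(X)\big],\tag{11}$$
where
$$h_+(x)=p-x+\epsilon_d(1+x),\qquad h_-(x)=x^{-1}-1+\theta+\epsilon_d(1+x^{-1}).$$
Here $\epsilon_d=O(k^2\Lambda^3/\sqrt n)=o(1)$ absorbs the remainders and the squared means of the entries $\Delta_{aa}$. We also used the following bound, with $a_l=\tau(X/x_1)^l$:
$$\sum_{l,l'\ge1,\ l+l'\le j}\frac{l+l'}2\,a_la_{l'}\le\Phi_{j-1}\sum_{l\le j}l\,a_l .$$

Suppose constants $1\le x_0<x_1$ and $0<\epsilon\le1/4$ satisfy
$$h_\pm(x)\le-2\epsilon\ \text{ for }x\ge x_0,\qquad 24\nu u\le\epsilon,\qquad\text{where }u=\frac{400\,x_0x_1}{\epsilon(x_1-x_0)^2}.\tag{12}$$
For $x\le x_0$ we have $x(h_\pm(x)+2\epsilon)\le200x_0$ and $f_j'(x)\le x_1/(x_1-x_0)^2$. Also $xf_j'\ge f_j$. Therefore, whenever $\Phi_{j-1}\le2u$, the right side of (11) is at most $-\epsilon\Phi_j+\epsilon u/2$.

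Apply Lemma 2 with $\delta=1$ for $j=1,\dots,k$ in turn. This gives $\Phi_j\le2u$ from time $(j+2)d^2$ until time $3d^3$. Since $(k+2)d^2\le d^3$, all the required layers satisfy
$$\|X\|_{\rm op}\le x_1(2un)^{1/k}=(1+o(1))x_1 .$$

It remains to arrange (12). In general, take $x_0=200$, $\epsilon=1/4$ and $x_1$ a large absolute constant. If $\theta\to0$, fix $\xi\in(0,1)$ and take $x_0=1+\xi$, $x_1=1+2\xi$ and $\epsilon=\xi/10$. Then choose $\delta$ in Step III small enough. The exceptional probabilities sum to less than $d^{-30}$. ∎

### A.4 Proof of Theorem 1

Call a state *good* if $K^{-1}I\preceq\Gamma\preceq KI$. When $\theta\to0$, let $K\to1$ slowly enough that Theorem 2 still applies. At a good state, $\sigma^2\le K/n$, and both $\|M\|_{\rm op}$ and $\|A\|_{\rm op}$ are at most $K/\rho$.

**Step I: Tangent dynamics.** For a perturbation $\dot H$, put $N=\dot HH^\top+H\dot H^\top$. Since $J_L$ annihilates the direction $H_0$, we may assume $\operatorname{tr}N=0$ initially. At later layers this is automatic. We have $N_{22}=0$ and $N_{21}=TG$, where $T=\dot H_2G^{-1/2}$. Define
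$$t=\|T\|^2,\qquad V=\rho^2\|N\|^2,\qquad S=\rho^2\|N_{11}\|^2,\qquad\chi=\sigma^2t+\omega V .$$
Then $V=S+2\|T\Gamma\|^2$ and $\omega V=\theta\|N\|^2/d$.

Let $\Xi=\mathcal P(N)$ and $F=\frac12Q^{-1}\Xi$. The matrices $Q$ and $\Xi$ commute, so differentiating (2) gives
$$\dot H'=Q^{-1/2}(\dot H-FH),\qquad N'=Q^{-1/2}(N-FM-MF)Q^{-1/2}.\tag{13}$$
The kernel of $M'$ is $Q^{1/2}$ applied to the kernel of $M$. Projecting $\dot H'$ onto it and using (5), we obtain
$$t'=\big\langle T-F_{21},\ Q_{22}^{-1}(T-F_{21})(I+R_-)\big\rangle.\tag{14}$$

From now on $\mathcal E$ also requires $\|\Xi\|_{\rm op}\le\Lambda\|N\|/d$. In Steps II–IV the state is good.

**Step II: Growth of the subspace perturbation.** A $21$-block has rank at most $\min(m,n)\le2\theta d$. On $\mathcal E$ we therefore have
$$\|(\Delta^j\Xi)_{21}\|\le\eta^j\Lambda\sqrt{2\omega V}\qquad(j\ge0).$$
Expand (14) in $(\Delta,\Xi)$. The terms of second order are $O(\Lambda^2\chi)$, and the remainder is $O(\eta\Lambda^2\chi)=o(\chi)$.

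The first-order term is
$$\langle T,\ T\Delta_{11}-\Delta_{22}T-\Xi_{21}\rangle.\tag{15}$$
Its mean is $\frac2{d+2}\langle T,\,T(G-I)+T-TG\rangle=0$.

There are seven terms of second order. Put $t_1=\langle T,TG\rangle$ and $t_2=\|TG\|^2$. We apply Lemma 1(d) with $Z$ equal to $I$, $P_1$, $P_2$, or $T$ placed in the $21$-block:

$$
\begin{array}{ll}
\text{term}&d^2\times\text{mean}\\[3pt]
\|\Delta_{22}T\|^2&4t+(1-\rho)(2\|A\|^2+4)\,t\\[2pt]
-\|T\Delta_{12}\|^2&-(1-\rho)\big(2\|A\|^2t+4(t_2-2t_1+t)\big)\\[2pt]
-\langle T,\Delta_{22}T\Delta_{11}\rangle\quad&4(t_1-t)\\[2pt]
\langle T,(\Delta\Xi)_{21}\rangle&4t_2-8t_1\\[2pt]
\langle T,\Delta_{22}\Xi_{21}\rangle&-4t_1+4(1-\rho)(t_2-t_1)\\[2pt]
-\langle T,\Xi_{21}\Delta_{11}\rangle&-4(t_2-t_1)+4\rho t_1\\[2pt]
\tfrac14\|\Xi_{21}\|^2&(1+\rho)t_2+\tfrac12\rho m\|N\|^2
\end{array}
$$

The errors in the means are $O(\sigma^2t/\sqrt d)$ in the first three lines. They are $O(\|T\|_*\sigma\|N\|/d^2)=O(\chi/d)$ in the next three, and $O(m\|N\|^2/d^3)=O(\chi/n)$ in the last. The first six lines sum to zero. Hence
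$$\mathbb E[t'-t;\mathcal E]=\frac\omega2V+\frac{1+\rho}{n^2}\|T\Gamma\|^2+o(\chi).\tag{16}$$

**Step III: Evolution of $\|N\|^2$.** On $\mathcal E$, both $\|\Delta\|_{\rm op}$ and $\|FM\|/\|N\|$ are $O(\Lambda/\sqrt n)$. Expanding (13) to second order thus leaves a remainder $o(\|N\|^2/n)$ in $\|N'\|^2$.

The first-order term is
$$-2\langle N^2,\Delta\rangle-\langle MN+NM,\Xi\rangle,\tag{17}$$
with mean $\frac4{d+2}(\|N\|^2-2\operatorname{tr}MN^2)$. By Lemma 1(d) and $\operatorname{tr}N=0$, the second-order terms have the following means, up to $o(\|N\|^2/n)$:

$$
\begin{array}{ll}
2\operatorname{tr}(\Delta^2N^2)+\operatorname{tr}(\Delta N\Delta N)&4\sigma^2\|N\|^2\\[2pt]
\tfrac14\|\Xi M+M\Xi\|^2&(p/n+1/d)\|N\|^2\\[2pt]
4\operatorname{tr}(MN\Delta\Xi)+2\operatorname{tr}(M\Delta N\Xi)\quad&8\langle A,N\rangle^2/d^2
\end{array}
$$

Since $\langle A,N\rangle=\rho^{-1}\langle\Gamma-I,N_{11}\rangle$, the last mean is at most $8(p-1)\|N\|^2/n$. Define $\Theta=n\,\mathbb E[V'-V;\mathcal E]$. Then
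$$\Theta=(5p+\rho)V-8\rho^3\operatorname{tr}(MN^2)+O((p-1)V)+o(V).$$
In particular,
$$|\Theta|\le CV,\qquad\text{and}\qquad\Theta=(\rho-3)S+(2+2\rho)t+o(V)\quad\text{if }\theta\to0.\tag{18}$$

**Step IV: Logarithmic drift.** Fix a constant $\kappa>0$, on which the errors may now depend, and set
$$Y=t+\kappa(1-\rho)V .$$
Then $\chi=O(Y/n)$, and $|Y'/Y-1|=O(\Lambda/\sqrt n)$ on $\mathcal E$.

By Lemma 1(c), the term (15) has second moment $O(Y\chi/d)$. The contribution of (17) to $Y'$ has second moment $O(\chi^2)$. All remaining terms are $O(\Lambda^2\chi)$. Thus $\mathbb E[(Y'/Y-1)^2;\mathcal E]=o(\chi/Y)$, and
$$\mathbb E\Big[\log\frac{Y'}Y;\mathcal E\Big]=\frac\Psi Y+o(\sigma^2),\qquad
\Psi=\frac\omega2V+\frac{1+\rho}{n^2}\|T\Gamma\|^2+\kappa\omega\Theta+o(\omega V).\tag{19}$$

**Step V: Exceptional layers.** We claim that at every state, good or not, and for every $N\ne0$,
$$\big\|\log(Y'/Y)\big\|_{L^2}\le C_\kappa\log(db).\tag{20}$$
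We have $\|G^{-1}\|_{\rm op}\le db$ and $G'^{-1}\preceq d\,G^{-1}$. So $Y/\|N\|^2$ and $Y'/\|N'\|^2$ lie between fixed powers of $db$. It suffices to treat $\log(\|N'\|/\|N\|)$.

For its positive part, use (13). The matrix $M$ has an eigenvalue at least one, so $\mathbb P(w_i^\top Mw_i\le s)\le C\sqrt{ds}$. Hence $\log\|Q^{-1}\|_{\rm op}$ has $L^2$ norm $O(\log d)$.

For its negative part, (13) gives $|w_1^\top N'w_2|\ge|\Pi(w_1,w_2)|/(2d^3)$, where
$$\Pi(x,y)=2(x^\top Ny)(x^\top Mx)(y^\top My)-(x^\top My)\big[(x^\top Nx)(y^\top My)+(y^\top Ny)(x^\top Mx)\big].$$
Let $\mu_a$ be the eigenvalues of $G$. For distinct $a,c\le n$ and for $j>n$,
$$\Pi(e_a,e_c)=2\mu_a\mu_cN_{ac},\qquad
\Pi\Big(e_a,\frac{e_j\pm e_c}{\sqrt2}\Big)=\frac{\mu_a\mu_c}{\sqrt2}(N_{aj}\pm N_{ac}),$$
$$\Pi\Big(\frac{e_a+e_c}{\sqrt2},\frac{e_a-e_c}{\sqrt2}\Big)=\frac{\mu_a+\mu_c}2(\mu_cN_{aa}-\mu_aN_{cc}).$$
Also $\sum_{c\le n}(\mu_cN_{aa}-\mu_aN_{cc})=dN_{aa}$. Therefore $|\Pi|\ge(db)^{-C}\|N\|$ at some orthonormal pair.

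For independent standard Gaussian vectors $g,h$, put $\tilde\Pi=\Pi(g,\,|g|^2h-\langle g,h\rangle g)$. This polynomial has degree at most $12$ and agrees with $\Pi$ on orthonormal pairs. By its Hermite expansion, its value at such a pair is at most $Cd^6\|\tilde\Pi\|_{L^2}$. Hence $\|\tilde\Pi\|_{L^2}\ge(db)^{-C}\|N\|$.

The Carbery–Wright inequality [10] states that a nonzero Gaussian polynomial of degree at most $12$ satisfies
$$\mathbb P\big(|\tilde\Pi|\le s\|\tilde\Pi\|_{L^2}\big)\le Cs^{1/12}.$$
Construct $(w_1,w_2)$ from $(g,h)$ by Gram–Schmidt. Then $|\Pi(w_1,w_2)|\ge|\tilde\Pi|/(|g|^9|h|^3)$, which proves (20). In particular, $N'\ne0$ almost surely.

**Step VI: Summation over depth.** Suppose that $0\le\lambda_1\le\lambda_2\le1$ satisfy $\lambda_1Y\le\Psi\le\lambda_2Y$ at all good states and for all $N$. We show that
$$\frac{\lambda_1}2-o(\omega)\le\lambda^-\le\lambda^+\le\frac{\lambda_2}2+o(\omega).\tag{21}$$

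By (19), (20) and Cauchy–Schwarz, the conditional mean of $\log(Y_{\ell+1}/Y_\ell)$ lies in $[\lambda_1-e_\ell,\lambda_2+e_\ell]$, where
$$e_\ell=o(\sigma_\ell^2)\,\mathbf 1_{\rm good}+C_\kappa\log(db_\ell)\,\mathbf 1_{\rm not\ good}.$$
This error does not depend on $N$.

We check that $\mathbb Ee_\ell=o(\omega)$ for all large $\ell$. For the second term, use Theorem 2, $\mathbb Eb_\ell\le3$ and $\omega\ge d^{-2}$. For the first term, if $\rho\le1/2$ then $\sigma^2\le2K\omega$ at good states. If $\rho>1/2$, good states satisfy
$$d^2\sigma^2=m+\sum_a(\mu_a-1)^2\le m+2K\sum_a\frac{(\mu_a-1)^2}{\mu_a}=m+2K\big(d-2n+\operatorname{tr}G^{-1}\big).$$
By Proposition 1(i), the right side has mean $O(m)$ for large $\ell$. Since $m/d^2\le\omega$, the claim follows.

For the rest of this step, $d$ and $H_0$ are fixed and $L\to\infty$. For any initial direction with $N\ne0$, summation gives
$$\mathbb E\log Y_L\ge(\lambda_1-o(\omega))L-O(1).$$
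Together with $Y\le(\kappa+d^2b^2)\|N\|^2$ and $\|N\|\le2\sqrt d\,\|\dot H\|$, this proves the lower bound in (21).

For the upper bound, fix a basis of initial directions. Directions with $N=0$ keep $N=0$. For the others, the martingale part of $\log Y_\ell$ has increments bounded in $L^2$, by (20). Doob's inequality gives
$$\mathbb E\max\log^+\|N_\ell\|^2\le(\lambda_2+o(\omega))L+O(\sqrt L),$$
where the maximum runs over the basis and over $\ell\le L$.

Write $\dot H_\ell=H_\ell B_\ell+\dot H_\ell^\perp$, where the columns of $\dot H_\ell^\perp$ are orthogonal to those of $H_\ell$. By (13),
$$\dot H'-H'B=Q^{-1/2}(\dot H^\perp-FH),\qquad\|\dot H^\perp\|=\|N_{21}G^{-1/2}\|.$$
Hence $\|B_{\ell+1}-B_\ell\|+\|\dot H^\perp_\ell\|\le\xi_\ell\|N_\ell\|$, where $\xi_\ell$ is a fixed power of $d\,b_\ell\|Q_\ell^{-1}\|_{\rm op}$. The variables $\log\xi_\ell$ are bounded in $L^2$, so $\mathbb E\max_{\ell\le L}\log\xi_\ell=O(\sqrt L)$. Summing the increments of $B_\ell$ proves the upper bound in (21).

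**Step VII: Choice of $\kappa$.**

*General bounds.* We have $V\ge2\|T\Gamma\|^2\ge2t/K^2$ and $n^{-2}\le2\omega$. For a small absolute $\kappa$, (18) and (19) give $\omega V/4\le\Psi\le C\omega V$. Hence $c\,\omega Y\le\Psi\le CY/n$, and (21) yields
$$c\,\omega\le\lambda^-\le\lambda^+\le C/n.\tag{22}$$

*The limit $\rho\to0$.* Take $\kappa=1/8$. Then
$$\Psi=\omega\Big(\frac S8+\frac{5t}4+o(V)\Big)=(1+o(1))\,\omega Y .$$
By (21), $\lambda^\pm=(1+o(1))/(2n)$.

*The limit $\rho\to1$.* Here $n^{-2}=(1+o(1))\,\omega/m$. Therefore
$$\Psi=\omega\Big[\Big(\frac12-2\kappa\Big)S+\Big(1+4\kappa+\frac2m\Big)t+o(S+t)\Big],\qquad Y=t+o(S+t).$$
Fix a small $\delta>0$. With $\kappa=\frac14-\delta$ we get $\Psi\ge\omega(2+2/m-6\delta)Y$. With $\kappa=\frac14+\delta$ we get $\Psi\le\omega(2+2/m+6\delta)Y$. Apply the corresponding side of (21) in each case and let $\delta\to0$. This gives
$$\lambda^\pm=(1+o(1))\,\omega\,\frac{m+1}m=(1+o(1))\,\frac{d-n+1}{d^2}.$$

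*The uniform upper bound.* Suppose $\lambda^+/\omega\to\infty$ along some sequence with $d\to\infty$. Pass to a subsequence on which $\rho$ converges. If the limit is below one, (22) gives $\lambda^+=O(\omega)$. If the limit is one, the last display gives $\lambda^+\le(2+o(1))\omega$. Both cases are contradictions, so $\lambda^+\le C\omega$ for all large $d$. ∎
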